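\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
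\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{A Cube Root Law for the Worst-Case Noise Amplification of rLASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rLASSO of Petersen and Jung recovers $S$-sparse signals in $\R^N$ from $M$ noisy
measurements without knowledge of the noise level. We ask how close to $1$ its worst-case
ratio $D$ of $\ell_2$-error to $\ell_2$-noise can be if the columns of the measurement
matrix have norm at most $1$. Suppose that $2M\le N\le M^\kappa$ for a fixed $\kappa$ and
that $\beta=S\ln(\ee N/S)/M$ is small. We prove that the best value of $D-1$ has the order
$\beta^{1/3}$. The lower bound holds for every such matrix, every fixed data fidelity term
and every separable subadditive penalty, where the worst case includes all minimizers.
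Gaussian matrices attain it with the square root LASSO. To attain it, the square root LASSO
needs a tuning parameter of the order $S^{1/3}(M/\ln(\ee N/S))^{1/6}$, whatever the matrix.
Finally, we show that the cube root is not caused by the unknown noise level: for Gaussian
matrices a second convex program, which is also noise-blind, reduces $D-1$ to
$O(\beta^{1/2})$.
\end{abstract}

\section{Introduction}
A sparse signal $\vx$ is to be estimated from measurements $\vy\approx\vA\vx$, and no bound
on the noise $\vy-\vA\vx$ is available. Basis pursuit solves this problem if $\vA$ has a
quotient property \cite{Woj,BA}. Without that property one can use the square root LASSO
\cite{BCW}, whose tuning does not involve the noise level; see \cite{ABB} for its use in
compressed sensing and \cite{BDPPG} for noise-blind decoders in general models.
Petersen and Jung \cite{PJ} allowed an arbitrary norm in the data fidelity term and called
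the resulting program
\begin{align}\label{rlasso}\tag{rLASSO}
	\min_{\vz\in\R^N}\ \norm{\vz}_1+\lambda\norm{\vy-\vA\vz}
\end{align}
the rLASSO. They determined exactly which $\lambda$ give a recovery guarantee. In the
Euclidean case their guarantee states that every minimizer $\vx^\#$ obeys
\begin{align}\label{srd}
	\|\vx^\#-\vx\|_2\le CS^{-\frac12}d_1(\vx,\Sigma_S)+D\norm{\vy-\vA\vx}_2
	\quad\text{for all }\vx\in\R^N,\ \vy\in\R^M,
\end{align}
where $d_1(\vx,\Sigma_S)$ is the $\ell_1$-distance to the $S$-sparse vectors.

Their work leaves two questions. The first is how small $D$ can be. They point out that
their threshold for $\lambda$ is optimal but make no such claim for the error bound
\cite[Subsection~3.3]{PJ}. They also stress that rLASSO, unlike basis pursuit, profits from
additional measurements \cite[Subsection~3.2]{PJ}. For columns of norm at most $1$, however,
the constant $D$ in \cite[Theorem~3.1]{PJ} is never below $6$, while the trivial lower
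bound is $1$. The second question is which $\lambda$ is best. The rules
$\lambda\asymp\sqrt S$, $\lambda\asymp\sqrt M$ and $\lambda\asymp\sqrt{MS}$ are all
discussed in \cite[Subsection~4.1]{PJ}.

Related work treats other aspects of these questions. For a Gaussian matrix and noise that
is independent of it, the error is known asymptotically \cite{TAH}. Berk, Brugiapaglia and
Hoheisel \cite{BBH} study the local Lipschitz behavior of the square root LASSO and its
sensitivity to $\lambda$. Neither work determines the uniform constant in \eqref{srd}.
Closest in spirit to our question is the work of Price and Woodruff \cite{PW}. They showed
that the cost of a factor $1+\epsilon$ in front of the tail of the signal, for randomized
recovery, depends on whether the output has to be sparse. For hard thresholding it is known
that a factor close to $1$ is obtained by keeping many more than $S$ entries \cite{SL}.

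\subsection*{Our Contribution}
We answer both questions up to constant factors for Euclidean error and noise and for
matrices with columns of norm at most $1$. For this summary let $2M\le N\le M^\kappa$ and let
$\beta=S\ln(\ee N/S)/M$ be below a small absolute constant. Implied constants may depend
on $\kappa$.

We first prove that $D-1\gtrsim\beta^{1/3}$ for every matrix, every norm in \eqref{rlasso}
and every $\lambda$ that does not depend on $\vy$. In other words, $D\le1+\epsilon$ requires
$M\gtrsim\epsilon^{-3}S\ln(\ee N/S)$. The bound persists for arbitrary data fidelity terms
and for weighted $\ell_1$, $\ell_p$ ($p<1$) and $\ell_0$ penalties. The reason is that such
a program can have $D\le 1+\epsilon$ at sparsity $S$ only if it recovers all signals of
sparsity about $S/\epsilon$ exactly. It then also fits every noise vector that is the image
of such a signal, and every matrix shrinks some of these signals.

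We then determine $D-1$ for the square root LASSO up to an absolute factor, for each matrix
and each $\lambda$ for which it is small. It follows that Gaussian matrices attain
$D-1\asymp\beta^{1/3}$, and that the square root LASSO can attain this rate only with
\begin{align*}
	\lambda\asymp S^{\frac13}\left(\frac{M}{\ln(\ee N/S)}\right)^{\frac16}.
\end{align*}
With each of the three rules above, $D$ stays bounded away from $1$.
Lastly, we give a noise-blind decoder, made of two convex programs, with
$D-1\lesssim\beta^{1/2}$ for Gaussian matrices.

If $N$ is superpolynomial in $M$, our lower bound keeps the exponent $\frac13$, but its
logarithm can be smaller than the one in the upper bound. We do not close this gap.

\section{Preliminaries}\label{S:prelim}
We follow the notation of \cite{PJ}. Thus $[N]=\{1,\dots,N\}$, the set $\Sigma_k$ consists
of the vectors with at most $k$ non-zero entries, and $\vx|_T$ agrees with $\vx$ on $T$ and
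vanishes elsewhere. The standard unit vectors are $\ve_i$, the vector of all ones is $\one$,
and $t_+=\max\{t,0\}$. Throughout, $S\in[N]$.

We call $\vA\in\R^{M\times N}$ \emph{normalized} if its columns have $\ell_2$-norm at most
$1$. Some normalization is needed, since enlarging $\vA$ reduces $D$ at will.
For normalized $\vA$ and $k\in\mathbb{N}$ let $\delta_k\in[0,1]$ be the smallest number with
\begin{align*}
	\norm{\vA\vv}_2^2\ge(1-\delta_k)\norm{\vv}_2^2\quad\text{for all }\vv\in\Sigma_k.
\end{align*}
This is only the lower restricted isometry constant; we never assume the upper inequality.
It is non-decreasing in $k$. If $M<N$, then $\delta_k=1$ for all $k>M$.

As in \cite{PJ}, a guarantee has to hold for every minimizer. We therefore let decoders be
set-valued.

\begin{Definition}
A \emph{decoder} $\Q$ assigns a non-empty set $\Q(\vy)\subseteq\R^N$ to each $\vy\in\R^M$.
Its \emph{noise amplification} $D_S(\Q)$ for $\vA$ is the smallest $D$ such that
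\begin{align}\label{amp}
	\norm{\vz-\vx}_2\le D\norm{\vy-\vA\vx}_2
	\quad\text{for all }\vx\in\Sigma_S,\ \vy\in\R^M,\ \vz\in\Q(\vy),
\end{align}
and is $\infty$ if there is no such $D$. The decoder is \emph{exact of order $k$} if
$\Q(\vA\vw)=\{\vw\}$ for all $\vw\in\Sigma_k$.
\end{Definition}

A lower bound on $D_S(\Q)$ is a lower bound on $D$ in \eqref{srd}, regardless of $C$.
Our lower bounds apply to the following class.

\begin{Definition}
Let $f(\vz)=\sum_{n=1}^Nf_n(z_n)$, where $f_n:\R\to[0,\infty)$ obeys $f_n(0)=0$ and
$f_n(s+t)\le f_n(s)+f_n(t)$. Let $\phi:\R^M\to[0,\infty]$ be any function such that
\begin{align*}
	\min_{\vz\in\R^N}\ f(\vz)+\phi(\vy-\vA\vz)
\end{align*}
is finite and attained for every $\vy$. The decoder that returns the set of minimizers is
called a \emph{subadditive program}.
\end{Definition}

The functions $f$ and $\phi$ may depend on $\vA$ and $S$, but not on $\vy$. Examples are
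\eqref{rlasso} with any norm, basis pursuit for surjective $\vA$, and their variants with
the penalties $\sum_nw_n|z_n|^p$, where $w_n>0$ and $0<p\le1$, or $\norm{\vz}_0$.

The next lemma is an instance of Maurey's empirical method. Inequalities of the form
\eqref{transfer} are due to Oliveira \cite{Oli}; see also Lecu\'e and Mendelson \cite{LM}.
We also need the version with lower order terms.

\begin{Lemma}[Transfer from sparse vectors]\label{L:transfer}
Let $\vA$ be normalized, $\delta_2\le\delta\le1$ and
$\vH:=\vA^T\vA-(1-\delta)\mathrm{Id}$. Let $F(\vw)$ be the sum of $\vw^T\vH\vw$ and an
affine function of $\vw$. If $F\ge0$ on $\Sigma_m$, then
\begin{align*}
	F(\vw)\ge-\frac{2\delta}{m}\norm{\vw}_1^2\quad\text{for all }\vw\in\R^N.
\end{align*}
In particular, if $k\ge2$ and $\delta_k\le\delta\le 1$, then
\begin{align}\label{transfer}
	(1-\delta)\norm{\vv}_2^2\le\norm{\vA\vv}_2^2+\frac{2\delta}{k}\norm{\vv}_1^2
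	\quad\text{for all }\vv\in\R^N.
\end{align}
If $M<N$, then $\delta_2>0$.
\end{Lemma}

\begin{Lemma}\label{L:basic}
Let $\vA$ be normalized and let $\Q$ be a decoder with $D:=D_S(\Q)<\infty$. Then $D\ge1$, and
$\delta:=1-D^{-2}$ obeys $\delta_{2S}\le\delta\le2(D-1)$. If $\Q$ is exact of order $k$,
then $\delta_k\le\delta$.
\end{Lemma}

Section~\ref{P:prelim} contains both proofs.

\section{Lower Bounds for rLASSO}\label{S:lower}
\subsection{Exact Recovery Beyond the Order $S$}\label{S:inflate}
By Lemma~\ref{L:basic}, every decoder with $D_S\le1+\epsilon$ needs
$\delta_{2S}\le2\epsilon$. A subadditive program needs the same bound at a sparsity of the
order $S/\epsilon$.

\begin{Theorem}\label{T:inflate}
Let $\vA$ be normalized and let $\Q$ be a subadditive program with $D:=D_S(\Q)<\infty$.
If $k\in\mathbb{N}$ obeys $2k(D^2-1)<S$, then $\Q$ is exact of order $k$ and
$\delta_k\le1-D^{-2}$.
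\end{Theorem}

See Subsection~\ref{P:inflate} for the proof.

\subsection{The Cube Root Bound}\label{S:cube}
To use Theorem~\ref{T:inflate} we need a lower bound on $\delta_k$ that holds for all
matrices.

\begin{Proposition}\label{Pr:eig}
There is an absolute constant $c_0>0$ such that every normalized $\vA\in\R^{M\times N}$ with
$N\ge2M$ obeys
\begin{align*}
	\delta_k\ge c_0\min\left\{1,\sqrt{\frac{k\ln\min\{k,N/k\}}{M}}\right\}
	\quad\text{for all }2\le k\le M.
\end{align*}
\end{Proposition}

For Gaussian matrices, bounds of this type can be found in \cite{LXG}. For general matrices,
combining \eqref{transfer} with the Gelfand widths of the $\ell_1$-ball
\cite[Chapter~10]{FR} gives a bound that is linear in $k/M$, which is too weak for a cube
root. Our proof uses a trace argument in the style of Welch \cite{Welch}. The logarithm comes
from first choosing weights on the columns by an extremal problem, an idea familiar from
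Lewis' change of density \cite{Lewis}.

From now on we write
\begin{align}\label{alphabeta}
	\Lambda:=\min\left\{\ln\frac{\ee N}{S},\ \ln(\ee M)\right\},\qquad
	\alpha:=\frac{S\Lambda}{M},\qquad
	\beta:=\frac{S\ln(\ee N/S)}{M}.
\end{align}
If $N\le M^\kappa$ with $\kappa\ge1$, then $\beta/\kappa\le\alpha\le\beta$.

\begin{Theorem}[Lower bound on the noise amplification]\label{T:main}
There is an absolute constant $c>0$ with the following property. For every normalized
$\vA\in\R^{M\times N}$ with $N\ge2M$ and every subadditive program $\Q$,
\begin{align*}
	D_S(\Q)\ge1+c\min\left\{1,\alpha^{\frac13}\right\}.
\end{align*}
\end{Theorem}

Both statements are proven in Subsection~\ref{P:cube}.

\section{Finding the Optimal Tuning Parameter}\label{S:tuning}
In this section the norm in \eqref{rlasso} is $\norm{\cdot}_2$, we have $\lambda>0$, and
$D_S(\lambda)$ denotes the noise amplification of this program.

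\subsection{Two-Sided Bounds for a Given Matrix}\label{S:two}
Two effects compete. A small $\lambda$ shrinks the signal, and a large $\lambda$ fits the
noise. They correspond to the two terms in
\begin{align*}
	\eta(\lambda):=\max\left\{\frac{S}{\lambda^2},\ \delta_{\lceil\lambda^2/8\rceil}\right\}.
\end{align*}

\begin{Theorem}\label{T:two}
Let $\vA\in\R^{M\times N}$ be normalized and $M<N$.
\begin{itemize}
\item[(1)] We have $D_S(\lambda)\ge1+\min\{\frac18\eta(\lambda),\frac1{40}\}$.
\item[(2)] If $\eta(\lambda)\le\frac1{200}$, then for all $\vx\in\R^N$ and $\vy\in\R^M$ every
minimizer $\vx^\#$ of \eqref{rlasso} obeys
\begin{align*}
	\|\vx^\#-\vx\|_2\le\frac2\lambda d_1(\vx,\Sigma_S)
	+\left(1+27\eta(\lambda)\right)\norm{\vy-\vA\vx}_2.
\end{align*}
\end{itemize}
\end{Theorem}

With Proposition~\ref{Pr:eig} we obtain restrictions on $\lambda$ that involve only the
dimensions.

\begin{Theorem}[Necessary tuning]\label{T:nec}
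There is an absolute constant $c>0$ such that the following holds for every normalized
$\vA\in\R^{M\times N}$ with $N\ge2M$.
\begin{itemize}
\item[(1)] We have $D_S(\lambda)\ge1+c\min\{1,\max\{S/\lambda^2,\lambda/\sqrt M\}\}$.
\item[(2)] If $K\ge1$ and $D_S(\lambda)\le1+\min\{c,K\alpha^{1/3}\}$, then
\begin{align*}
	c_K\,S^{\frac13}(M/\Lambda)^{\frac16}\le\lambda\le C_K\,S^{\frac13}(M/\Lambda)^{\frac16},
\end{align*}
where $c_K,C_K>0$ depend only on $K$.
\end{itemize}
\end{Theorem}

The proofs are in Subsection~\ref{P:two}. By statement (1), each of the choices
$\lambda=a\sqrt S$, $a\sqrt M$ and $a\sqrt{MS}$ keeps $D_S(\lambda)-1$ above a positive
number that depends only on $a$. This concerns the worst case over the noise. It does not
conflict with the experiments in \cite[Section~5]{PJ}, which draw the noise at random.

\subsection{Gaussian Measurements}\label{S:gauss}
\begin{Theorem}\label{T:gauss}
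There is an absolute constant $\beta_0>0$ such that the following holds if $M<N$ and
$\beta\le\beta_0$. Let $\vG\in\R^{M\times N}$ have independent $\mathcal N(0,M^{-1})$ entries
and let $\vA$ be $\vG$ divided by its largest column norm. Set
\begin{align*}
	\lambda:=\sqrt S\,\beta^{-\frac16}=S^{\frac13}\left(\frac{M}{\ln(\ee N/S)}\right)^{\frac16}.
\end{align*}
With probability at least $1-3\left(\frac{S}{\ee N}\right)^S$ we have
$\delta_{2S}\le17\sqrt\beta$, and for all $\vx$ and $\vy$ every minimizer $\vx^\#$ of
\eqref{rlasso} obeys
\begin{align*}
	\|\vx^\#-\vx\|_2\le2\beta^{\frac16}S^{-\frac12}d_1(\vx,\Sigma_S)
	+\left(1+324\beta^{\frac13}\right)\norm{\vy-\vA\vx}_2.
\end{align*}
\end{Theorem}

We prove this in Subsection~\ref{P:gauss}. The constants are not optimized, and $\beta_0$ is
very small. Theorems~\ref{T:main} and~\ref{T:gauss} together give the law in the title.

\begin{Corollary}[Cube root law]
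There is an absolute constant $c>0$ such that, if $2M\le N\le M^\kappa$ and
$\beta\le\beta_0$, then
\begin{align*}
	c\,\kappa^{-\frac13}\beta^{\frac13}\le\inf_{\vA,\Q}D_S(\Q)-1\le324\,\beta^{\frac13}.
\end{align*}
The infimum runs over all normalized $\vA\in\R^{M\times N}$ and all subadditive programs $\Q$.
\end{Corollary}

\subsection{A Noise-Blind Decoder with a Square Root Rate}\label{S:second}
The cube root can be avoided by using rLASSO only as a first estimate. The second step uses
a squared $\ell_1$-penalty, as in \cite{FK}, centered at that estimate.

\begin{Proposition}\label{Pr:second}
Let $\vA$ be normalized, $0<\delta\le\frac1{60}$ and $\delta_{2S}\le\delta$. Given $\vy$, let
$\vx^0$ be a minimizer of \eqref{rlasso} with $\lambda=3\sqrt S$, and let $\vx^\#$ be a
minimizer of
\begin{align*}
	\min_{\vz\in\R^N}\ \norm{\vy-\vA\vz}_2^2+\frac{2\delta}{S}\norm{\vz-\vx^0}_1^2.
\end{align*}
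Then, for all $\vx\in\R^N$,
\begin{align*}
	\|\vx^\#-\vx\|_2\le9\sqrt\delta\,S^{-\frac12}d_1(\vx,\Sigma_S)
	+(1+330\delta)\norm{\vy-\vA\vx}_2.
\end{align*}
\end{Proposition}

See Subsection~\ref{P:second} for the proof. This decoder uses $S$ and $\delta$, but no
information about the noise. For $\delta=\delta_{2S}$, Lemma~\ref{L:basic} shows that no
decoder for the same matrix improves $D_S-1$ by more than an absolute factor. For the
matrices of Theorem~\ref{T:gauss} it has $D_S-1=O(\beta^{1/2})$. It therefore reaches
$D_S\le1+\epsilon$ with $O(\epsilon^{-2}S\ln(\ee N/S))$ measurements. By Lemma~\ref{L:basic}
and Proposition~\ref{Pr:eig}, the power $\epsilon^{-2}$ is optimal for $N\ge2M$.

\begin{Remark}
The benchmark in \cite{PJ} is the $\ell_1$-norm constrained least residual, which minimizes
$\norm{\vy-\vA\vz}_2$ subject to $\norm{\vz}_1\le\norm{\vx}_1$. Let $\vx\in\Sigma_S$ and let
$\vv$ be the error of this method. Projections onto closed convex sets are non-expansive, so
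$\norm{\vA\vv}_2\le\norm{\vy-\vA\vx}_2$. The constraint gives
$\norm{\vv}_1\le2\sqrt S\norm{\vv}_2$. Hence \eqref{transfer} yields
$(1-5\delta_{2S})\norm{\vv}_2^2\le\norm{\vy-\vA\vx}_2^2$. For Gaussian matrices the benchmark
thus has the square root rate as well.
\end{Remark}

\section{Proofs of Section \ref{S:prelim} Preliminaries}\label{P:prelim}
\begin{proof}[Proof of Lemma~\ref{L:transfer}]
The diagonal entries of $\vH$ are at most $\delta$, and its principal submatrices of size at
most $2$ are positive semidefinite. Hence $|H_{ij}|\le\delta$ for all $i,j$.
Let $\vw\ne0$. Let the random vector $X$ equal $\norm{\vw}_1\operatorname{sgn}(w_n)\ve_n$
with probability $|w_n|/\norm{\vw}_1$, and let $Z$ be the mean of $m$ independent copies of
$X$. Then $Z\in\Sigma_m$ and $\mathbb EZ=\vw$, so
\begin{align*}
	0\le\mathbb EF(Z)=F(\vw)+\frac1m\left(\mathbb E[X^T\vH X]-\vw^T\vH\vw\right)
	\le F(\vw)+\frac{2\delta}{m}\norm{\vw}_1^2.
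\end{align*}
The choice $F(\vw)=\vw^T\vH\vw$ and $m=k$ gives \eqref{transfer}. If $\delta_2=0$, then
\eqref{transfer} shows that $\vA$ is injective, so $M\ge N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:basic}]
By \eqref{amp} the decoder is exact of order $S$. Write $\vv\in\Sigma_{2S}$ as $\vx'-\vx$
with $\vx,\vx'\in\Sigma_S$. Then \eqref{amp} with $\vy=\vA\vx'$ gives
$\norm{\vv}_2\le D\norm{\vA\vv}_2$. Taking $\vv=\ve_1$ shows $D\ge1$, and general $\vv$ shows
$\delta_{2S}\le\delta$. Convexity of $D\mapsto D^{-2}$ gives $\delta\le2(D-1)$.
If $\Q$ is exact of order $k$ and $\vw\in\Sigma_k$, then \eqref{amp} with $\vx=0$ and
$\vy=\vA\vw$ gives $\norm{\vw}_2\le D\norm{\vA\vw}_2$.
\end{proof}

\section{Proofs of Section \ref{S:lower} Lower Bounds for rLASSO}
\subsection{Proofs of Subsection \ref{S:inflate} Exact Recovery Beyond the Order $S$}
\label{P:inflate}
We first show that $k$-sparse vectors are recovered with relative error below $1$.
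Subadditivity then turns this into exact recovery.

\begin{proof}[Proof of Theorem~\ref{T:inflate}]
Set $\delta:=1-D^{-2}$ and $\theta:=2k(D^2-1)/S<1$. Lemma~\ref{L:basic} gives
$\delta_2\le\delta$. Let $\vu\in\Sigma_k$ and $\vz'\in\Q(\vA\vu)$. By \eqref{amp} the function
\begin{align*}
	F(\vx):=\norm{\vA\vu-\vA\vx}_2^2-(1-\delta)\norm{\vz'-\vx}_2^2
\end{align*}
is non-negative on $\Sigma_S$, and it has the form required in Lemma~\ref{L:transfer}.
Thus $F(\vu)\ge-\frac{2\delta}{S}\norm{\vu}_1^2\ge-\frac{2\delta k}{S}\norm{\vu}_2^2$. Since
$\delta/(1-\delta)=D^2-1$, we have shown
\begin{align}\label{contract}
	\norm{\vz'-\vu}_2^2\le\theta\norm{\vu}_2^2
	\quad\text{for all }\vu\in\Sigma_k,\ \vz'\in\Q(\vA\vu).
\end{align}

Now let $\vw\in\Sigma_k$ have support $T$, let $\vz\in\Q(\vA\vw)$, and set
$\vu:=\vw-\vz|_T$. This vector is supported in $T$. For every $\vv\in\R^N$, optimality of
$\vz$ and subadditivity give
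\begin{align*}
	f(\vz|_T)+f(\vz|_{T^c})+\phi(\vA\vu-\vA\vz|_{T^c})
	&=f(\vz)+\phi(\vA\vw-\vA\vz)\\
	&\le f(\vz|_T+\vv)+\phi(\vA\vu-\vA\vv)\\
	&\le f(\vz|_T)+f(\vv)+\phi(\vA\vu-\vA\vv).
\end{align*}
Hence $\vz|_{T^c}\in\Q(\vA\vu)$, and \eqref{contract} becomes
$\norm{\vz|_{T^c}}_2^2+\norm{\vu}_2^2\le\theta\norm{\vu}_2^2$. Both $\vu$ and $\vz|_{T^c}$
must vanish, so $\vz=\vw$. The bound on $\delta_k$ follows from Lemma~\ref{L:basic}.
\end{proof}

We will use the theorem in the following form. Let $M<N$ and
$\delta=1-D^{-2}\le\frac1{20}$. Then $\delta\ge\delta_2>0$. Since $S/(4\delta)\ge5$, the
number $k=\lceil S/(4\delta)\rceil$ is at most $0.3\,S/\delta$, and so
$2k\delta/(1-\delta)<S$. Therefore
\begin{align}\label{inflated}
	\Q\text{ is exact of order }k=\left\lceil\frac{S}{4\delta}\right\rceil,
	\qquad\delta_k\le\delta,\qquad k\le M.
\end{align}

\subsection{Proofs of Subsection \ref{S:cube} The Cube Root Bound}\label{P:cube}
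Given positive weights $(\mu_l)_{l\in V}$ and a vector $\vu$ supported in $V$, we write
$\norm{\vu}_\mu^2:=\sum_{l\in V}u_l^2/\mu_l$. By the Cauchy--Schwarz inequality,
$\norm{\vu}_1^2\le\norm{\vu}_\mu^2\sum_l\mu_l$. So Lemma~\ref{L:transfer} gives a quadratic
lower bound for $\vH$ with any weights. The next lemma says that suitable weights improve
this bound by a factor $L$, apart from a term of rank one.

\begin{Lemma}[Change of density]\label{L:density}
Let $\vA\in\R^{M\times N}$ be normalized, $m\in\mathbb N$, $0<\delta\le1$,
$\delta_{2m}\le\delta$ and $\vH:=\vA^T\vA-(1-\delta)\mathrm{Id}$. Let $U\subseteq[N]$ have
$n\ge1$ elements, and let $L\in\mathbb N$ obey
\begin{align}\label{admissible}
	L=1\quad\text{or}\quad L\,4^{L+1}\le m.
\end{align}
Then there are $V\subseteq U$ and weights $0<\mu_l\le\ee^L/n$, $l\in V$, with
$\frac12\le\sum_l\mu_l\le2$, such that
\begin{align}\label{density}
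	(t\ve_i+\vu)^T\vH(t\ve_i+\vu)
	\ge-\frac{C_0\delta}{m}\left(\ip{\one}{\vu}^2+\frac1L\norm{\vu}_\mu^2\right)
\end{align}
for all $i\in[N]$, $t\in\R$ and $\vu$ supported in $V$. Here $C_0=4000$.
\end{Lemma}

\begin{proof}
Set $q(\vv):=\frac{m}{2\delta}\vv^T\vH\vv$. For $\vx\in\Sigma_m$ the function
$\vw\mapsto(\vx+\vw)^T\vH(\vx+\vw)$ is non-negative on $\Sigma_m$. By Lemma~\ref{L:transfer},
\begin{align}\label{head}
	q(\vx+\vw)\ge-\norm{\vw}_1^2\quad\text{for all }\vx\in\Sigma_m,\ \vw\in\R^N.
\end{align}
For $L=1$ the claim follows with $V=U$ and $\mu_l=1/n$. Let $L\ge2$.

\emph{Step 1: An extremal problem.} Define
\begin{align*}
	\psi(s):=(-s)_++\frac1L\int_1^{\max\{s,1\}}\ln r\,dr .
\end{align*}
Let $\vh^0:=\frac1n\one|_U$. For $\vx\in\R^N$ and $\vh$ supported in $U$ set
\begin{align*}
	R(\vx,\vh)&:=(\ip{\one}{\vh}-1)^2+\frac1n\sum_{l\in U}\psi(nh_l)+\frac{\norm{\vx}_0}{m},\\
	J(\vx,\vh)&:=q(\vx+\vh-\vh^0)+400R(\vx,\vh).
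\end{align*}
All terms of $R$ are non-negative. If $R\le1$, then $\vx\in\Sigma_m$ and
$\norm{\vh}_1=\ip{\one}{\vh}+2\sum_l(-h_l)_+\le4$, so \eqref{head} gives $J\ge-25+400R$.
Moreover $R(0,\vh^0)=J(0,\vh^0)=0$. Let $J_*$ be the infimum of $J$ over $\{R\le1\}$. We fix a
pair $(\vx,\vh)$ in this set with $J(\vx,\vh)\le\min\{0,J_*+1/m\}$. It obeys
$R(\vx,\vh)\le\frac1{16}$.

Let $V:=\{l\in U:0<nh_l\le\ee^L\}$ and $\mu_l:=h_l$ for $l\in V$. From $R\le\frac1{16}$ we get
$\frac34\le\sum_l(h_l)_+\le\frac54+\frac1{16}$. For $s>\ee^L$ we have
$\psi(s)\ge s(L-1)/L\ge s/2$. Hence the entries with $nh_l>\ee^L$ sum to at most $\frac18$,
and $\frac12\le\sum_l\mu_l\le2$.

\emph{Step 2: Second differences.} We claim that for $0<s\le\ee^L$ and $a\ge0$,
\begin{align}\label{seconddiff}
	\psi(s+a)+\psi(s-a)-2\psi(s)\le\frac{2a^2}{Ls}+2(a-s)_+ .
\end{align}
The left hand side equals
\begin{align*}
	(a-s)_++\frac1L\int_1^\infty\frac{(a-|r-s|)_+}{r}\,dr.
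\end{align*}
The range $r\ge s$ contributes at most $a^2/(2s)$ to the integral. On $1\le r\le s$ the
integrand is $(1+(a-s)/r)_+$. If $a\le s$, it is at most $a/s$ and vanishes for $r\le s-a$,
so this range contributes at most $a^2/s$. If $a>s$, this range contributes at most
$s+(a-s)L\le a^2/s+(a-s)L$. This proves \eqref{seconddiff}.

For $\vu$ supported in $V$ set
\begin{align*}
	B(\vu):=\ip{\one}{\vu}^2+\frac1L\norm{\vu}_\mu^2+\sum_{l\in V}(|u_l|-\mu_l)_++\frac1m .
\end{align*}
Let $R_\pm$ and $J_\pm$ be the values of $R$ and $J$ at $(\vx\pm t\ve_i,\vh\pm\vu)$.
Applying \eqref{seconddiff} with $s=n\mu_l$ and $a=n|u_l|$ gives
\begin{align*}
	R_++R_-\le2R(\vx,\vh)+2B(\vu).
\end{align*}
Suppose that $B(\vu)\le\frac14$. Since $R_\pm\ge0$, we get $R_\pm\le1$, and thus
$J_\pm\ge J_*\ge J(\vx,\vh)-1/m$. As $q$ is a quadratic form,
\begin{align*}
	-\frac2m\le J_++J_--2J(\vx,\vh)\le2q(t\ve_i+\vu)+800B(\vu).
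\end{align*}
Because $1/m\le B(\vu)$, we obtain
\begin{align}\label{local}
	q(t\ve_i+\vu)\ge-401B(\vu)\quad\text{whenever }B(\vu)\le\tfrac14 .
\end{align}

\emph{Step 3: Choice of the scale.} Inequality \eqref{density} is homogeneous in $(t,\vu)$
and is trivial for $\vu=0$. So let $\norm{\vu}_\mu=1$, which implies
$\ip{\one}{\vu}^2\le2$. With $\rho_l:=|u_l|/\mu_l$ set
\begin{align*}
	T_j:=4^j\sum_{l\in V}(2^{-j}|u_l|-\mu_l)_+\le\sum_{l:\ \rho_l>2^j}2^j\mu_l\rho_l .
\end{align*}
Summing a geometric series for each $l$ gives
$\sum_{j=2}^{L+1}T_j\le2\sum_l\mu_l\rho_l^2=2$. Hence $T_j\le2/L$ for some
$j\in\{2,\dots,L+1\}$. By \eqref{admissible} we have $1/m\le4^{-j}/L$. Therefore
\begin{align*}
	B(2^{-j}\vu)\le4^{-j}\left(\ip{\one}{\vu}^2+\frac4L\right)\le\frac14 .
\end{align*}
We apply \eqref{local} to $2^{-j}t$ and $2^{-j}\vu$ and multiply by $4^j$. This gives
$q(t\ve_i+\vu)\ge-401(\ip{\one}{\vu}^2+4/L)$, which implies \eqref{density}.
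\end{proof}

It remains to insert suitable test vectors into \eqref{density}.

\begin{proof}[Proof of Proposition~\ref{Pr:eig}]
Let $\delta:=\delta_k>0$, $m:=\lfloor k/2\rfloor\ge k/3$, $\ell:=\ln\min\{k,N/k\}$ and
$c_1:=(3072(1+C_0))^{-1}$. We may assume $\delta\le c_1/\ee$. We claim that there is an
absolute constant $c_2>0$ with
\begin{align}\label{claim}
	\delta^2\ge c_2\frac{mL}{M}
\end{align}
for every $L\in\mathbb N$ that obeys \eqref{admissible} and at least one of the conditions
\begin{align*}
	\text{(a)}\quad\ee^L\le\frac{N}{8M},\qquad\qquad\text{(b)}\quad\ee^L\le\frac{c_1}{\delta}.
\end{align*}

\emph{Case (a).} Apply Lemma~\ref{L:density} with $U=[N]$. Let $\vB$ be the matrix with $M+1$
rows whose columns are $\sqrt{\mu_l}\,(\vA\ve_l,1)$, $l\in V$. Let $\vP$ be the orthogonal
projection of $\R^V$ onto the row space of $\vB$. Its trace is at most
$2M\le4M\sum_l\mu_l$. So some $i\in V$ has $P_{ii}\le4M\mu_i$, and $4M\mu_i\le\frac12$ by (a).
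The vector $\vz:=\ve_i-\vP\ve_i$ lies in $\ker\vB$ and obeys
\begin{align*}
	z_i\ge\tfrac12,\qquad\sum_{l\ne i}z_l^2\le P_{ii}\le4M\mu_i .
\end{align*}
Define $w_l:=\sqrt{\mu_l}\,z_l/(\sqrt{\mu_i}\,z_i)$ for $l\in V$ and $w_l:=0$ otherwise. Then
$\vA\vw=0$, $\ip{\one}{\vw}=0$ and $w_i=1$. The vector $\vu:=\vw-\ve_i$ obeys
$\ip{\one}{\vu}=-1$ and $\norm{\vu}_\mu^2\le16M$. Since $\vH\vw=-(1-\delta)\vw$, we get for
$t=1/(2\delta)$ that
\begin{align*}
	(t\ve_i+\vw)^T\vH(t\ve_i+\vw)\le\delta t^2-2(1-\delta)t\le\delta t^2-t=-\frac1{4\delta}.
\end{align*}
We have $t\ve_i+\vw=(t+1)\ve_i+\vu$ and $L\le m\le M$. Thus \eqref{density} gives
\begin{align*}
	\frac1{4\delta}\le\frac{C_0\delta}{m}\left(1+\frac{16M}{L}\right)
	\le\frac{17C_0\delta M}{mL},
\end{align*}
which is \eqref{claim}.

\emph{Case (b).} Deleting columns does not increase $\delta_k$. So, keeping the value of
$\delta$, we may assume in this case that $N=2M$. Let $\vG:=\vA^T\vA$ and let $\vP$ be the
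orthogonal projection onto the row space of $\vA$, so that $\vG\vP=\vG$. Since the trace of
$\vP$ is at most $M$, the set $U:=\{l:P_{ll}\le\frac34\}$ has $n\ge2M/3$ elements. Apply
Lemma~\ref{L:density} to $U$ and extend $\mu$ by zero. Then
$\norm{\mu}_2^2\le2\ee^L/n\le3\ee^L/M$.

Let $\vW:=\operatorname{diag}(\mu)$, and let $\vP_0$ be $\vP$ with its diagonal set to zero.
It is a difference of two positive semidefinite contractions, so its operator norm is at
most $1$. The vectors $\vu^i:=\vW\vP_0\ve_i$, $i\in[N]$, are supported in $V$, and the $i$th
entry of $\vu^i$ is zero. Using $\frac12\le G_{ll}\le1$ we find
\begin{align*}
	\sum_i\ve_i^T\vH\vu^i&=\sum_l\mu_l\sum_{i\ne l}G_{li}P_{il}
		=\sum_l\mu_lG_{ll}(1-P_{ll})\ge\frac1{16},\\
	\sum_i(\vu^i)^T\vH\vu^i&\le\norm{\vA\vW\vP_0}_F^2\le\norm{\vA\vW}_F^2\le\norm{\mu}_2^2,\\
	\sum_i\ip{\one}{\vu^i}^2&=\norm{\vP_0\mu}_2^2\le\norm{\mu}_2^2,\\
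	\sum_i\|\vu^i\|_\mu^2&=\sum_l\mu_l\norm{\vP_0\ve_l}_2^2\le2 .
\end{align*}
We sum \eqref{density} over $i$ with $\vu=\vu^i$ and $t=-1/(32M\delta)$. This yields
\begin{align*}
	2M\delta t^2+\frac t8+\frac{3\ee^L}{M}
	\ge-\frac{C_0\delta}{m}\left(\frac{3\ee^L}{M}+\frac2L\right).
\end{align*}
The first two terms add up to $-1/(512M\delta)$. Multiplying by $M\delta$ and using
$\delta/m\le1$ gives
\begin{align*}
	\frac1{512}\le3(1+C_0)\delta\ee^L+\frac{2C_0\delta^2M}{mL}.
\end{align*}
By (b) the first term on the right is at most $\frac1{1024}$, and \eqref{claim} follows.

\emph{Choice of $L$.} Let $X:=N/k$. If $N/M\le X^{1/2}$ and $\delta\ge X^{-1/8}$, then
$M/k\ge X^{1/2}$. Hence $\delta^2M/k\ge X^{1/4}\ge\ell/4$, and we are done. Otherwise
\begin{align*}
	\max\left\{\frac{N}{8M},\frac{c_1}{\delta}\right\}\ge c_1X^{\frac18}\ge c_1\ee^{\ell/8}.
\end{align*}
Also $m\ge\ee^\ell/3$. So, if $\ell$ exceeds a suitable absolute constant $\ell_0$, then
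$L:=\lfloor\ell/10\rfloor\ge\ell/20$ obeys \eqref{admissible} and one of (a), (b). If
$\ell\le\ell_0$, we take $L=1$, which obeys (b). In both cases \eqref{claim} bounds
$\delta^2$ from below by an absolute multiple of $k\ell/M$.
\end{proof}

The next lemma evaluates the logarithm for the orders $k$ that we need. We set
$\delta_*:=\min\{\frac1{64},\frac{c_0}2\}$.

\begin{Lemma}\label{L:log}
Let $\vA$ be normalized, $N\ge2M$ and $0<\delta\le\delta_*$. Let $k\in\mathbb N$ obey
$k\ge S/(32\delta)$ and $\delta_k\le\delta$. Then $k\le2c_0^{-2}\delta^2M$. If in addition
$\delta\le K\alpha^{1/3}$ with $K\ge1$, then $k\le\Gamma_K\delta^2M/\Lambda$, where
$\Gamma_K$ depends only on $K$.
\end{Lemma}

\begin{proof}
We have $k\ge2$, and $k\le M$ because $\delta_k<1$. Let $Y:=\min\{k,N/k\}\ge2$. As
$\delta<c_0$, Proposition~\ref{Pr:eig} gives $k\ln Y\le c_0^{-2}\delta^2M$. This proves the
first claim. If $\delta\le K\alpha^{1/3}$, then the assumption on $k$ and the first claim give
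\begin{align*}
	k\ge\frac{S\alpha^{-1/3}}{32K}\ge\frac1{32K}\left(\frac M\Lambda\right)^{\frac13},
	\qquad
	\frac Nk\ge\frac{c_0^2N}{2K^2(S\Lambda)^{2/3}M^{1/3}}
	\ge\frac{c_0^2}{2K^2}\left(\frac{N}{S\Lambda}\right)^{\frac23}.
\end{align*}
By \eqref{alphabeta}, both $M$ and $N/S$ are at least $\ee^{\Lambda-1}$. Since
$\Lambda\le\ee^{\Lambda/2}$, we get $Y\ge\max\{2,\gamma_K\ee^{\Lambda/6}\}$ with
$\gamma_K>0$ depending only on $K$. Hence $\ln Y/\Lambda$ is bounded from below by a positive
number that depends only on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We may assume that $D:=D_S(\Q)$ is finite. Let $\delta:=1-D^{-2}$, so that
$D-1\ge\delta/2$. If $\delta>\min\{\delta_*,\alpha^{1/3}\}$, we are done. Otherwise we
apply Lemma~\ref{L:log} with $K=1$ to the number $k$ from \eqref{inflated}. This gives
$S/(4\delta)\le\Gamma_1\delta^2M/\Lambda$, that is, $\delta^3\ge\alpha/(4\Gamma_1)$.
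\end{proof}

\section{Proofs of Section \ref{S:tuning} Finding the Optimal Tuning Parameter}
We will use one standard estimate three times. Let $\vz$ be a minimizer of \eqref{rlasso},
$\vx\in\R^N$ and $T\subseteq[N]$. Write
\begin{align*}
	\vv:=\vz-\vx,\qquad\vr:=\vy-\vA\vz,\qquad\omega:=\norm{\vy-\vA\vx}_2,\qquad
	\sigma:=\norm{\vx|_{T^c}}_1 .
\end{align*}
The triangle inequality gives
$\norm{\vz}_1-\norm{\vx}_1\ge\norm{\vv}_1-2\norm{\vv|_T}_1-2\sigma$. Comparing the objective
values of $\vz$ and $\vx$ therefore yields
\begin{align}\label{cone}
	\norm{\vv}_1+\lambda\norm{\vr}_2\le2\norm{\vv|_T}_1+2\sigma+\lambda\omega .
\end{align}

\subsection{Proofs of Subsection \ref{S:two} Two-Sided Bounds for a Given Matrix}\label{P:two}
\begin{Lemma}\label{L:lambda}
Let $\vA$ be normalized, $M<N$, $D_S(\lambda)<\infty$ and
$\delta:=1-D_S(\lambda)^{-2}\le\frac1{20}$. Then $\delta>0$, $\lambda^2\ge S/(4\delta)$ and
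$\delta_{\lceil\lambda^2/8\rceil}\le\delta$.
\end{Lemma}

\begin{proof}
We have $\delta\ge\delta_2>0$. Take $k$ from \eqref{inflated}. Averaging over signs gives a
vector $\vw\in\Sigma_k$ with $k$ entries equal to $\pm1$ and $\norm{\vA\vw}_2^2\le k$. It is
the minimizer for $\vy=\vA\vw$. Comparing it with $0$ gives $k\le\lambda\sqrt k$, and so
$\lambda^2\ge k\ge S/(4\delta)$.

Let $n$ be the largest integer with $\delta_n\le\delta$. Then $2\le n\le M$. Suppose that
$n<\lambda^2/8$. Let $\vx\in\Sigma_{n+1}$, let $\vz$ be a minimizer for $\vy=\vA\vx$, and set
$\vv:=\vz-\vx$. We use \eqref{cone} with $T$ the support of $\vx$, then $4(n+1)\le6n$, and then
\eqref{transfer} at the order $n$. This gives
\begin{align*}
	\norm{\vv}_1^2+\lambda^2\norm{\vA\vv}_2^2\le4(n+1)\norm{\vv}_2^2
	\le\frac{6n\norm{\vA\vv}_2^2+12\delta\norm{\vv}_1^2}{1-\delta}
	\le\frac45\left(\lambda^2\norm{\vA\vv}_2^2+\norm{\vv}_1^2\right).
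\end{align*}
Hence $\vv=0$, and the program is exact of order $n+1$. Lemma~\ref{L:basic} gives
$\delta_{n+1}\le\delta$, contrary to the choice of $n$. Thus $n\ge\lceil\lambda^2/8\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:two}]
(1): Suppose that $D:=D_S(\lambda)\le1+\frac1{40}$. Then $\delta:=1-D^{-2}\le\frac1{20}$, and
Lemma~\ref{L:lambda} gives $\eta(\lambda)\le4\delta\le8(D-1)$.

(2): Let $T$ index $S$ entries of $\vx$ of largest modulus. We use the notation of
\eqref{cone} with $\vz=\vx^\#$, so that $\sigma=d_1(\vx,\Sigma_S)$. Set $\eta:=\eta(\lambda)$,
$a:=\norm{\vv}_2$ and $s:=\sigma/\lambda$. Then
$\norm{\vv|_T}_1\le\sqrt S\,a\le\lambda\sqrt\eta\,a$, and \eqref{cone} gives
\begin{align}\label{l1bound}
	\lambda^{-1}\norm{\vv}_1\le\omega+2\sqrt\eta\,a+2s .
\end{align}
By the optimality condition there is $\vu\in\R^M$ such that $\vr=\norm{\vr}_2\vu$ and
$\lambda\vA^T\vu$ is a subgradient of $\norm{\cdot}_1$ at $\vx^\#$. Hence
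\begin{align*}
	\lambda\ip{\vu}{\vA\vv}\ge\|\vx^\#\|_1-\norm{\vx}_1\ge-\norm{\vv|_T}_1-\sigma
	\ge-\lambda(\sqrt\eta\,a+s).
\end{align*}
Since $\vy-\vA\vx=\vA\vv+\vr$, it follows that
\begin{align}\label{l2bound}
	\omega^2\ge\norm{\vA\vv}_2^2-2\norm{\vr}_2(\sqrt\eta\,a+s)+\norm{\vr}_2^2
	\ge\norm{\vA\vv}_2^2-(\sqrt\eta\,a+s)^2 .
\end{align}
We have $\lambda^2\ge200$, so \eqref{transfer} applies with $k=\lceil\lambda^2/8\rceil$ and
$\delta=\eta$. Inserting \eqref{l1bound} and \eqref{l2bound} gives
\begin{align*}
	(1-\eta)a^2\le\norm{\vA\vv}_2^2+16\eta\lambda^{-2}\norm{\vv}_1^2
	\le\omega^2+2\eta a^2+2s^2+48\eta\left(\omega^2+4\eta a^2+4s^2\right).
\end{align*}
As $192\eta\le1$, we get $(1-4\eta)a^2\le(1+48\eta)\omega^2+3s^2$. Therefore
$a^2\le(1+54\eta)\omega^2+4s^2$, and $a\le(1+27\eta)\omega+2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:nec}]
We choose $c\le\delta_*/2$. In both statements we may then assume that
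$D:=D_S(\lambda)\le1+\delta_*/2$, so that $\delta:=1-D^{-2}\le2(D-1)\le\delta_*$.
By Lemma~\ref{L:lambda} we have $\lambda^2\ge S/(4\delta)$, and $k:=\lceil\lambda^2/8\rceil$
obeys $k\ge S/(32\delta)$ and $\delta_k\le\delta$. So Lemma~\ref{L:log} applies.

(1): We have $S/\lambda^2\le4\delta$ and $\lambda^2\le8k\le16c_0^{-2}\delta^2M$. Thus both
$S/\lambda^2$ and $\lambda/\sqrt M$ are at most an absolute multiple of $D-1$.

(2): Now $\delta\le2K\alpha^{1/3}$. Using $M/\Lambda=S/\alpha$ we obtain
\begin{align*}
	\frac{S\alpha^{-1/3}}{8K}\le\frac{S}{4\delta}\le\lambda^2\le8k
	\le8\Gamma_{2K}\delta^2\frac M\Lambda\le32K^2\Gamma_{2K}\,S\alpha^{-\frac13}.
\end{align*}
Finally, $S\alpha^{-1/3}=S^{2/3}(M/\Lambda)^{1/3}$.
\end{proof}

\subsection{Proofs of Subsection \ref{S:gauss} Gaussian Measurements}\label{P:gauss}
We use the following standard bound \cite[Theorem~9.26]{FR}. Consider an $M\times k$ matrix
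with $k<M$ and independent $\mathcal N(0,M^{-1})$ entries, and let $t>0$. Its extreme
singular values obey each of
\begin{align*}
	s_{\min}\ge1-\sqrt{k/M}-t,\qquad s_{\max}\le1+\sqrt{k/M}+t
\end{align*}
with probability at least $1-\exp(-Mt^2/2)$.

\begin{proof}[Proof of Theorem~\ref{T:gauss}]
Let $\beta_0:=2400^{-3}$ and $L_0:=\ln(\ee N/S)\ge1$. Note that $N\le\ee^{SL_0}$, because
$s\mapsto s\ln(\ee N/s)$ increases on $[1,N]$. We apply the bound on $s_{\max}$ to each column
with $t=2\sqrt\beta$. All column norms of $\vG$ are then at most $1+3\sqrt\beta$, except with
probability $N\ee^{-2SL_0}\le\ee^{-SL_0}$.

Let $S\le k<M$ and $b:=\sqrt{kL_0/M}\ge\sqrt\beta$. There are at most $\ee^{kL_0}$
submatrices with $k$ columns. We apply the bound on $s_{\min}$ with $t=2b$. All these
submatrices then have $s_{\min}\ge1-3b$, except with probability
$\ee^{-kL_0}\le\ee^{-SL_0}$. If both events occur, then
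\begin{align*}
	1-\delta_k\ge\left(\frac{(1-3b)_+}{1+3b}\right)^2\ge1-12b,
	\qquad\text{that is,}\qquad\delta_k\le12\sqrt{k\beta/S}.
\end{align*}
We use this for $k=2S$ and for $k=\lceil\lambda^2/8\rceil$. Both numbers lie between $S$ and
$\lambda^2=S\beta^{-1/3}<M$. With the stated probability we get
$\delta_{2S}\le17\sqrt\beta$ and $\eta(\lambda)\le12\beta^{1/3}\le\frac1{200}$.
Statement (2) of Theorem~\ref{T:two} completes the proof.
\end{proof}

\subsection{Proofs of Subsection \ref{S:second} A Noise-Blind Decoder with a Square Root Rate}
\label{P:second}
\begin{proof}[Proof of Proposition~\ref{Pr:second}]
Let $T$ index $S$ entries of $\vx$ of largest modulus, and use the notation of \eqref{cone}
with $\vz=\vx^0$. By \eqref{transfer} with $k=2S$,
\begin{align*}
	2\norm{\vv|_T}_1\le2\sqrt S\norm{\vv}_2
	\le\frac{2\sqrt S\norm{\vA\vv}_2+2\sqrt\delta\norm{\vv}_1}{\sqrt{1-\delta}}
	\le\lambda(\omega+\norm{\vr}_2)+\frac13\norm{\vv}_1 .
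\end{align*}
Inserting this into \eqref{cone} gives $\|\vx^0-\vx\|_1\le3\sigma+9\sqrt S\,\omega$.

Let $g$ be the objective function of the second program and $\vw:=\vx^\#-\vx$. Since $g$ is
the sum of $\norm{\vy-\vA\vz}_2^2$ and a convex function, and $0$ is a subgradient of $g$ at
$\vx^\#$, we have $g(\vx)\ge g(\vx^\#)+\norm{\vA\vw}_2^2$. Hence
\begin{align*}
	\norm{\vA\vw}_2^2+\frac{2\delta}{S}\|\vx^\#-\vx^0\|_1^2
	\le\omega^2+\frac{2\delta}{S}\|\vx-\vx^0\|_1^2 .
\end{align*}
We combine this with \eqref{transfer} and
$\norm{\vw}_1^2\le2\|\vx^\#-\vx^0\|_1^2+2\|\vx-\vx^0\|_1^2$ to obtain
\begin{align*}
	(1-\delta)\norm{\vw}_2^2\le\omega^2+\frac{4\delta}{S}\|\vx-\vx^0\|_1^2
	\le(1+648\delta)\omega^2+\frac{72\delta}{S}\sigma^2 .
\end{align*}
As $\delta\le\frac1{60}$, it follows that
$\norm{\vw}_2^2\le(1+660\delta)\omega^2+81\delta\sigma^2/S$. Taking square roots gives the
claim.
\end{proof}

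\end{document}
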